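\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{exmp}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\MMSE}{\mathrm{MMSE}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}
\title{An explained-variance law for community information in eigenvectors
of real-valued edge-weighted graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much information a collection of eigenvectors or large
eigenspaces of an edge-weighted graph holds on communities that differ only in
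variance. Consider Gaussian weights on $n$ nodes, with $K$ equal clusters and a
vanishing variance contrast $\theta$. Under a size condition, a collection that
explains a fraction $R$ of the variance is equivalent, in mutual information per
node and in Bayes error, to a fully observed graph whose communities differ in
mean, with signal-to-noise ratio $n\theta^2R^2/2$. For two clusters, recovery is
possible exactly when the limit of this ratio exceeds one, and a semidefinite
program then achieves it.
\end{abstract}

\section{Introduction}
Communities in a real-valued graph may differ in the variance of their edge
weights rather than in the mean. Tokuda \cite{tokuda} showed by an example that
the normalized weight matrix $T(W)$ can then obey the semicircular law, just as
it does without communities. His test therefore also examines an entrywise
exponential of the matrix. He closes by conjecturing that some eigenvectors of
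the two matrices carry information on memberships, and by asking how to find and
combine the relevant ones.

For the exponential matrix the mechanism is familiar, since the mapping turns
variances into means. For $T(W)$ itself there is no outlying eigenvalue to point
at a relevant eigenvector. Yet a graph is often replaced by a spectral summary
before it is analyzed, such as an embedding, a low-rank approximation or a
spectral projector. We ask how much of the information on variance communities
survives this step.

As regards earlier work, the case in which the whole matrix is observed is well
understood. A weak signal enters only through the Fisher information of the
weight distribution \cite{lkz,kxz}, the limiting mutual information is known
\cite{dam,lm}, and optimal entrywise mappings are studied in \cite{pwbm}. These
results rely on the conditional independence of the observed entries, which a
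spectral summary destroys. The theory of spectral embedding for weighted graphs
\cite{gallagher} treats a fixed number of eigenvectors attached to a low-rank
mean. Variance differences in other eigenvectors have been observed numerically
\cite{gallagher,yang}. Random Matrix Theory describes projections and overlaps of
eigenvectors under a balanced variance profile \cite{by,adxy,bl}, but not the
information that many entire eigenvectors hold jointly.

In the present paper, we answer the question for vanishing contrast, down to the
scale $n^{-1/2}$ at which even the whole graph ceases to be informative. A summary
matters only through the fraction $R$ of variance that it explains, and it
multiplies the signal-to-noise ratio by $R^2$. The known result for the whole
matrix is the case $R=1$. We first state this law, and then give a method for
combining eigenvectors. Lastly, we apply the law to the choice of eigenvectors.
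All proofs are in the Appendix.

\section{Method}
\subsection{Setting}\label{setting}
Fix $K\ge2$ and let $K$ divide $n$. The labeling $z$ is uniform among the
assignments of $n$ nodes to $K$ clusters of equal size. We encode it by the matrix
\[
 \Delta_z(x,y)=K\,\mathbb{I}(z_x=z_y)-1 .
\]
Given $z$, the symmetric matrix $W$ has independent entries
\begin{equation}\label{model}
 w_{xy}\sim N\bigl(0,\,1+\theta\Delta_z(x,y)\bigr)\quad(x<y),\qquad
 w_{xx}\sim N\bigl(0,\,2+2(K-1)\theta\bigr).
\end{equation}
Off the diagonal, $\theta=0$ is the null model of \cite{tokuda}, and $\theta=1$ is
its Example~1 after standardization. We allow either sign of $\theta$. Unlike
\cite{tokuda}, where the diagonal is zero, we fill it with noise that is
independent of the labels. Put $X=T(W)=W/\sqrt n$, with eigenvalues
$\lambda_1>\dots>\lambda_n$, their mean $\bar\lambda$, and unit eigenvectors $u_i$.
All rows have the same total variance, so the semicircular law holds and
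$\|X\|\to2$ in probability.

Let $\mathcal P$ be a partition of $\{1,\dots,n\}$, which may depend on the
eigenvalues. Each class is either a singleton or a \emph{pool} of at least
$\varepsilon n$ indices, where $\varepsilon>0$ is fixed. The \emph{spectral summary}
$\mathcal S$ consists of all eigenvalues together with the projectors
\[
 P_J=\sum_{i\in J}u_iu_i^T\qquad(J\in\mathcal P).
\]
Thus, eigenvectors within a pool are not revealed individually. We write
$k=n-\max_J|J|$. With $\bar\lambda_J$ the mean eigenvalue in $J$, define
\begin{equation}\label{R}
 A=\sum_{J\in\mathcal P}(\bar\lambda_J-\bar\lambda)P_J,\qquad S=\tr A^2,\qquad
 R=\frac{S}{\sum_i(\lambda_i-\bar\lambda)^2}.
\end{equation}
The matrix $A$ is the least-squares fit of $X-\bar\lambda I$ by the projectors, and
$R\in[0,1]$ is its \emph{explained variance}.

\begin{exmp}\label{ex}
Keep the eigenvectors indexed by a set $F$ of size $k\le(1-\varepsilon)n$ and pool
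the rest. Then
\[
 S=\sum_{i\in F}(\lambda_i-\bar\lambda)^2
   +\frac1{n-k}\Bigl(\sum_{i\in F}(\lambda_i-\bar\lambda)\Bigr)^2 .
\]
Alternatively, pool the positive eigenvalues and pool the negative ones. Then only
the matrix sign of $X$ is retained from the eigenvectors, and $R\to64/(9\pi^2)$.
\end{exmp}

We assume that $k\le k_n$ for a deterministic sequence $k_n$, and that
\begin{equation}\label{regime}
 \theta\to0,\qquad \theta^2k_n=o(\sqrt n),\qquad
 \frac{n\theta^2R^2}{2}\to s\in(0,\infty)\ \text{ in probability}.
\end{equation}
The middle condition holds for every summary if $\theta=o(n^{-1/4})$. In the first
case of Example~\ref{ex}, it follows from the other two conditions when the
retained eigenvalues stay away from zero.

We measure information by the mutual information $I(z;\mathcal S)$ and by the Bayes
error for co-membership,
\[
 \MMSE(\mathcal S)=n^{-2}\,\E\bigl\|\Delta_z-\E[\Delta_z\mid\mathcal S]\bigr\|_F^2 .
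\]
Without data, this error tends to $K-1$. We say that \emph{recovery is possible}
if it stays bounded below $K-1$.

\subsection{The explained-variance law}
Our benchmark is a fully observed graph with communities in the mean:
\begin{equation}\label{bench}
 Y_s=\sqrt{s/n}\,\Delta_z+N .
\end{equation}
Here $N$ is symmetric with independent centered Gaussian entries, of variance one
off the diagonal and two on it. The limit $i_K(s)=\lim I(z;Y_s)/n$ exists
\cite{lm}. It is concave, hence differentiable outside a countable set. For $K=2$
it is differentiable at every $s>0$, and \cite{dam} gives
\begin{equation}\label{two}
 4\,i_2'(s)=1-m(s)^2,
\end{equation}
where $m(s)$ is the largest solution of $m=\E\tanh(sm+\sqrt{sm}\,\xi)$, with
$\xi\sim N(0,1)$. The function $m$ is continuous and nondecreasing, and it is
positive exactly for $s>1$.\footnote{These results are stated for independent
uniform labels. Such labels can be coupled with ours so that $O(\sqrt n)$ nodes
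differ on average. In standard Gaussian noise, the derivative of the mutual
information along $x_t=x+t(x'-x)$ is $\E\langle x'-x,\,x_t-\E[x_t\mid\text{data}]\rangle$.
By the Cauchy--Schwarz inequality, the two informations differ by $O(n^{3/4})$.}

The following is our main result (proof in Appendix~\ref{appD}).

\begin{theorem}\label{main}
Under Eq.(\ref{regime}),
\[
 \frac1n I(z;\mathcal S)\to i_K(s).
\]
If $i_K$ is differentiable at $s$, then $\MMSE(\mathcal S)\to4\,i_K'(s)$, which is also
the limiting Bayes error given $Y_s$. In particular, for $K=2$ the error tends to
$1-m(s)^2$, and recovery is possible if and only if $s>1$.
\end{theorem}

The proof has two steps. First, we integrate out the eigenvectors within the
pools. Up to a constant and an error $o(n)$, the log-likelihood of a labeling $z'$
becomes a multiple of $\langle A\circ A,\Delta_{z'}\rangle$, where $\circ$ is the entrywise
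product and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. Second, we compare
these exponentially many statistics jointly with the log-likelihoods of
Eq.(\ref{bench}). The first step uses curvature and integration by parts on the
orthogonal group, as in the theory of matrix integrals \cite{cgm}. The second
combines Stein's method for eigenfunctions of the Laplacian \cite{meckes} with
Gaussian interpolation in the manner of \cite{npv}.

\subsection{Combining the eigenvectors}
The first step suggests that we rebuild the matrix from the summary and square its
entries. Algorithm~\ref{algo} does so, and then solves a semidefinite program. The
use of such programs and of Grothendieck's inequality follows \cite{gv,ms}.

\begin{algorithm}[h]
\caption{Estimating co-membership from a spectral summary}\label{algo}
\begin{algorithmic}
\STATE {\bfseries Input:} The matrix $A$ of Eq.(\ref{R}) and the sign of $\theta$.
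\STATE $\Pi\leftarrow I-\one\one^T/n$
\STATE $H\leftarrow\operatorname{sign}(\theta)\,n^{3/2}\,\Pi(A\circ A)\Pi\,/\,(\sqrt2\tr A^2)$
\STATE {\bfseries Output:} A maximizer $\hat Z$ of $\langle H-2I,Z\rangle$ over $Z\succeq0$ with all
$Z_{xx}\le1$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{sdp}
Assume Eq.(\ref{regime}) with $s>1$. There is $c=c(s,K)>0$ such that
$\langle\hat Z,\Delta_z\rangle\ge cn^2$ with probability tending to one.
\end{theorem}

The proof is in Appendix~\ref{appE}. Since $\|\hat Z\|_F\le n$, the estimator $c\hat Z$
has error at most $K-1-c^2+o(1)$. Hence, for two clusters, the threshold of
Theorem~\ref{main} is attained in polynomial time.

\section{Application to the choice of eigenvectors}
In this section, we take $K=2$.

\subsection{A vanishing fraction of the eigenvectors}
Among rules that look only at eigenvalues, Theorem~\ref{main} favors the
eigenvalues of largest magnitude. One might hope to do better by inspecting all
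eigenvectors first. This is impossible, even for a selector who knows the labels
(proof in Appendix~\ref{appF}).

\begin{theorem}\label{oracle}
Let $K=2$, $\theta\to0$ and $|\theta|\sqrt n\to\infty$, and let
\[
 k\sim a\,\frac{\sqrt{2n}}{4|\theta|},\qquad a>0 .
\]
Let a set $F$ of $k$ indices be chosen by any rule, possibly randomized, that
depends on $W$ and $z$. Let $\mathcal S$ consist of the eigenvalues, the set $F$, and
$(u_iu_i^T)_{i\in F}$. Then
\[
 \liminf\MMSE(\mathcal S)\ge1-m(a^2)^2,
\]
and the $k$ leading eigenvectors attain this bound. In particular, some choice of
$k$ eigenvectors permits recovery if and only if $a>1$.
\end{theorem}

\subsection{A positive fraction of the spectrum}
When $|\theta|\sqrt n$ has a finite positive limit, recovery is possible exactly when
this limit exceeds $\sqrt2/\lim R$. The semicircular law gives the values in
Table~\ref{tab}. For its last row, we use that the eigenvalues with
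$|\lambda|>2\cos(u/2)$ form a fraction $(u-\sin u)/\pi$ of the spectrum and give
$R\to(u-\frac12\sin2u)/\pi$.

\begin{table}[h]
\centering
\begin{tabular}{lcc}\hline
Retained & Limit of $R$ & Threshold for $|\theta|\sqrt n$\\ \hline
All eigenvectors & $1$ & $1.41$\\
Eigenvectors of positive eigenvalues & $1/2+32/(9\pi^2)$ & $1.64$\\
Matrix sign of $X$ & $64/(9\pi^2)$ & $1.96$\\
The $10\%$ with largest $|\lambda_i|$ & $0.314$ & $4.51$\\ \hline
\end{tabular}
\caption{\it Recovery thresholds for two clusters, rounded.}\label{tab}
\end{table}

\section{Discussion}
In our model, the eigenvectors of $T(W)$ do carry information on memberships, as
conjectured in \cite{tokuda}. However, this information is collective. Each
retained eigenvector contributes its squared eigenvalue to $S$, and the
signal-to-noise ratio is proportional to $S^2$. In Theorem~\ref{oracle}, doubling the
number of eigenvectors therefore multiplies the ratio by four.

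Our proofs use Gaussian weights, clusters of equal size, and the diagonal in
Eq.(\ref{model}). We have not proved the law for other weight distributions or for
a zero diagonal, and we make no claim for fixed $\theta$. Moreover, we control
log-likelihoods only up to $o(n)$. This settles estimation, but it leaves open the
power of tests for the existence of communities below the threshold.

\newpage
\appendix
\begin{center}{\bf\Large APPENDIX}\end{center}

\section{Preliminaries}\label{appA}
We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace
norms. Matrix error terms are in operator norm. The constants $c,C>0$ do not
depend on $n$. An event is \emph{rare} if its probability is at most $e^{-cn}$ for
some $c>0$ and all large $n$.

\paragraph{Conditioning on the eigenvalues.}
Relabeling conjugates $X$ by a permutation, so $\Lambda=\diag(\lambda_i)$ is independent
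of $z$. Both $I/n$ and the Bayes error are bounded, and
$\sum_i(\lambda_i-\bar\lambda)^2/n\to1$. It therefore suffices to treat deterministic
sequences of spectra and partitions with
\begin{equation}\label{det}
 \|\Lambda\|\le C,\qquad 1/n\le|\theta|\to0,\qquad \theta^2k=o(\sqrt n),\qquad
 \theta^2S^2/(2n)\to s .
\end{equation}
For later use we also allow $s=0$.

Write $\Delta_z=\sum_{\alpha=1}^{K-1}v_\alpha v_\alpha^T$ with $v_\alpha\perp\one$ and
$\|v_\alpha\|_\infty\le\sqrt K$, and put $D_\alpha=\diag(v_\alpha)$. Since $\Delta_z$ takes two
values, $1/(1+\theta\Delta_z(x,y))$ is an affine function of $\Delta_z(x,y)$. Hence, given
$z$ and $\Lambda$, we have $X=O\Lambda O^T$, where $O$ has density proportional to $e^{\cH_z}$
with respect to the Haar measure on $SO(n)$, and
\[
 \cH_z(O)=\kappa\langle X\circ X,\Delta_z\rangle=\kappa\sum_\alpha\tr(XD_\alpha XD_\alpha),\qquad
 \kappa=\frac{n\theta}{4(1-\theta)(1+(K-1)\theta)} .
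\]
Subtracting $\bar\lambda I$ from $X$ changes $\cH_z$ by a constant that is independent of
$z$. So we assume $\bar\lambda=0$. In Appendices \ref{appB} and \ref{appC}, the symbol $\E$
applied to a function of $O$ denotes its Haar expectation.

\paragraph{Concentration.}
We give $SO(n)$ the Frobenius metric. Moving along a unit-speed geodesic $e^{u\xi}O$
amounts to replacing $D$ by $e^{-u\xi}De^{u\xi}$. The derivatives of this matrix satisfy
$\|\dot D\|_F\le C$ and $\|\ddot D\|_1\le C$, and
\begin{equation}\label{deriv}
 \dot\cH_z=2\kappa\sum_\alpha\tr(XD_\alpha X\dot D_\alpha),\qquad
 \ddot\cH_z=2\kappa\sum_\alpha\bigl[\tr(X\dot D_\alpha X\dot D_\alpha)+\tr(XD_\alpha X\ddot D_\alpha)\bigr].
\end{equation}
Thus the Hessian of $\cH_z$ has norm $O(n|\theta|)=o(n)$. The same holds with $A$ in place
of $X$.

\begin{lemma}\label{conc}
Consider the Haar measure on a product of groups $SO(m)$, $\varepsilon n\le m\le n$,
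tilted by a density whose logarithm has Hessian of norm $o(n)$. Under this measure:
\begin{itemize}
\item[(a)] An $L$-Lipschitz function $F$ satisfies $\E\exp(cn(F-\E F)^2/L^2)\le2$. In
particular, its variance is at most $CL^2/n$.
\item[(b)] If $|\nabla F|\le a\,d$, where the function $d\ge0$ is $C$-Lipschitz, then
\[
 \log\E e^{t(F-\E F)}\le1+Ct^2a^2(\E d)^2/n\qquad\text{for }|t|a\le cn .
\]
\end{itemize}
\end{lemma}
\begin{proof}
The Ricci curvature of $SO(m)$ is $(m-2)/4$. By the Bakry--\'Emery criterion, the
measure satisfies a logarithmic Sobolev inequality with constant $C/n$, which gives
(a); see \cite[Section 4.4]{agz}. That inequality also implies
$\E e^{F-\E F}\le\E e^{C|\nabla F|^2/n}$ \cite{bg}. Apply this to $tF$, use
$d^2\le2(\E d)^2+2(d-\E d)^2$, and apply (a) to $d$.
\end{proof}

\paragraph{The Laplacian.}
Let $P$ be a projector of rank $m$, and let $(e_i)$ be an orthonormal basis of its
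range. Let $e$ run over the matrices $e_ie_j^T-e_je_i^T$, $i<j$. Denote by $\partial_e$ the
derivative along conjugation by $\exp(ue)$, and put
\[
 \cL=\sum_e\partial_e^2,\qquad \Gamma(F,G)=\sum_e\partial_eF\,\partial_eG .
\]
For $M=PMP$ we have $\sum_eeMe=M^T-(\tr M)P$. If $M$ is also antisymmetric, then
$\sum_e\tr(eM)\,e=-2M$. Let $V=PVP$ be a symmetric traceless matrix that is being
conjugated, so that $\partial_eV=[e,V]$. Let $M=PMP$ be fixed and symmetric. Expanding
the commutators gives
\begin{align}
 \cL V&=-2mV,\qquad \cL V^2=-2mV^2+2(\tr V^2)P,\label{L1}\\
 \cL\bigl(\tr(MV)V\bigr)&=-4m\tr(MV)V-4[[V,M],V],\label{L2}\\
 \cL(VMV)&=-4(m+1)VMV+2(MV^2+V^2M)\nonumber\\
 &\qquad-4\tr(MV)V+2\tr(MV^2)P+2(\tr M)V^2.\label{L3}
\end{align}

\section{Integrating out the pools}\label{appB}
Let $G$ be the product of the groups $SO(|J|)$ over the pools. Up to a constant that
is independent of $z$, the log-likelihood of the summary is
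\[
 \ell_z(O)=\log\int_Ge^{\cH_z(Oh)}\,dh .
\]
For a symmetric matrix $Z$, put $f(Z)=\kappa\langle A\circ A,Z\rangle$.

\begin{prop}\label{reduce}
There is a constant $c_n$, independent of $z$, such that
$\rho_z=\ell_z-f(\Delta_z)-c_n$ satisfies $\log\E e^{t|\rho_z|}=o(n)$ for every fixed $t>0$.
\end{prop}
\begin{proof}
\emph{Step 1: Conditional second moments.}
Fix $O$. For $j\in\{0,1\}$, let $\E_j$ be the expectation over $h\in G$ with density
proportional to $e^{j\cH_z(Oh)}$. We have $X=A+\sum_JV_J$, where the sum is over pools
and $V_J=P_JV_JP_J$ is traceless. The matrix $A$, the projectors $P_J$ and the numbers
$\nu_J=\tr V_J^2/|J|$ do not depend on $h$. We claim that, for symmetric $M$ with
$\|M\|\le1$,
\begin{equation}\label{second}
 \E_j[XMX]=AMA+\sum_J\frac{\nu_J\tr(P_JM)}{|J|}P_J+O(j|\theta|+1/n).
\end{equation}
Fix a pool, condition on the others, and drop the index $J$. Integration by parts
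gives $\E_j\cL F=-j\,\E_j\partial_\zeta F$, where
\[
 \zeta=\sum_e(\partial_e\cH_z)\,e=-4\kappa\sum_\alpha[V,PD_\alpha XD_\alpha P],\qquad\|\zeta\|\le Cn|\theta| .
\]
Hence $\E_j\cL F=O(jn|\theta|)$ for each of $F=V$, $V^2$, $\tr(MV)V/m$ and $VMV$. Since
$m\ge\varepsilon n$, Eqs.(\ref{L1}) and (\ref{L2}) give
\[
 \E_jV=O(j|\theta|),\qquad\E_jV^2=\nu P+O(j|\theta|),\qquad\E_j[\tr(MV)V]=O(jn|\theta|+1).
\]
Inserting these in Eq.(\ref{L3}), applied to $PMP$, we get
$4m\E_j[VMV]=4\nu\tr(PM)P+O(jn|\theta|+1)$. The terms $AMV_J$ and $V_{J'}MV_J$ with
$J'\ne J$ have expectation $O(j|\theta|)$, by the conditional bound on $\E_jV_J$. There are
at most $1/\varepsilon$ pools, so Eq.(\ref{second}) follows.

\emph{Step 2: The Hessian of the remainder.}
By Eq.(\ref{second}), the map $\mathcal T(M)=\E_1[XMX]-\E_0[XMX]$ on symmetric matrices
satisfies $\|\mathcal T(M)\|\le C|\theta|\|M\|$. Its eigenvalues are therefore $O(|\theta|)$. It is
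self-adjoint for the Frobenius inner product, so also
$\|\mathcal T(M)\|_F\le C|\theta|\|M\|_F$.

Put $r=\ell_z-\E_0\cH_z$, a smooth function of $O$. Along a unit-speed geodesic,
Eq.(\ref{deriv}) gives
\[
 \ddot r=2\kappa\sum_\alpha\bigl[\langle\mathcal T(\dot D_\alpha),\dot D_\alpha\rangle
 +\langle\mathcal T(D_\alpha),\ddot D_\alpha\rangle\bigr]+\operatorname{Var}_1(\dot\cH_z).
\]
The first term is $O(n\theta^2)$. The function $\dot\cH_z$ is $C|\kappa|$-Lipschitz in $h$, so its
variance is $O(n\theta^2)$ by Lemma~\ref{conc}(a). Let $d(O)$ be the distance from $O$ to
the set of critical points of $r$, which is nonempty by compactness. Then
\begin{equation}\label{gradr}
 |\nabla r|\le Cn\theta^2d .
\end{equation}

\emph{Step 3: Critical points are close.}
We show that $\E d\le Ck/\sqrt n$. If $k\ge n\min(\varepsilon,1/(2K))$, this holds because
$SO(n)$ has diameter $O(\sqrt n)$.

Otherwise there is exactly one pool, and $r$ is a function of the $n\times k$ matrix $U$
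of retained eigenvectors. Let $U_a$ be its rows in cluster $a$. The function $r$ is
invariant under orthogonal maps within each cluster, so it depends only on the
matrices $G_a=U_a^TU_a$. It is smooth in them where they are positive definite, as one
sees by taking $U_a$ to be $G_a^{1/2}$ padded with zeros. It is also symmetric in
$G_1,\dots,G_K$. On the affine space $\sum_aG_a=I$, a symmetric function has zero
differential at $G_1=\dots=G_K=I/K$. So every $U$ with these Gram matrices is critical.

Write $U_a=Q_aG_a^{1/2}$, where $Q_a$ has orthonormal columns. The path
\[
 U_a(u)=Q_a\bigl((1-u)G_a+uI/K\bigr)^{1/2},\qquad0\le u\le1,
\]
consists of orthonormal frames and ends at a critical point. The matrix under the
root is at least $uI/K$, so the speed is at most $Cu^{-1/2}\sum_a\|G_a-I/K\|_F$. The path
lifts to $SO(n)$ with at most $\sqrt2$ times its length. Under the Haar measure, each
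entry of $G_a-I/K$ has mean zero and variance $O(1/n)$. This proves the bound on $\E d$.

By Eq.(\ref{gradr}), Lemma~\ref{conc}(b) and Eq.(\ref{det}), for every fixed real $t$,
\[
 \log\E e^{t(r-\E r)}\le1+Ct^2\theta^4k^2=o(n).
\]

\emph{Step 4: The mean term.}
By Eq.(\ref{second}) with $j=0$,
\[
 \E_0\cH_z-f(\Delta_z)=\sum_{\alpha,J}\frac{\kappa\nu_J}{|J|}(\tr P_JD_\alpha)^2+O(n|\theta|).
\]
Each $\tr P_JD_\alpha$ has Haar mean zero and is $C\sqrt n$-Lipschitz, and each coefficient
is $O(|\theta|)$. By Lemma~\ref{conc}(a), every fixed exponential moment of the absolute
value of the sum is bounded for large $n$. We take $c_n=\E r$, which does not depend on
$z$ by permutation invariance. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\section{Comparison with the benchmark}\label{appC}
Fix the true labeling $z$, and let $\Pp_z$ be the law of the summary. The analogue of
$f$ in the benchmark is $g(Z)=\frac12\sqrt{s/n}\,\langle Y_s,Z\rangle$. It is a Gaussian process with
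covariance and mean
\[
 \Sigma(Z,Z')=\frac s{2n}\langle Z,Z'\rangle,\qquad \mu(Z)=\Sigma(Z,\Delta_z).
\]

\begin{prop}\label{compare}
Fix $L$. Let $\mathcal V$ be a deterministic family of at most $e^{Ln}$ matrices, each a
sum of at most $K$ terms $\pm vv^T$ with $v\perp\one$ and $\|v\|_\infty\le L$. For deterministic
real weights $\omega(Z)$, put
\[
 \Phi(f)=\log\sum_{Z\in\mathcal V}e^{f(Z)+\omega(Z)} .
\]
For every $\delta>0$, the event $|\Phi(f)-\E\Phi(g)|>\delta n$ is rare under $\Pp_z$.
\end{prop}
\begin{proof}
Below, $D=\diag(v)$ and $D'=\diag(v')$, where $v,v'$ range over the vectors that occur in
$\mathcal V$ or in $\Delta_z$. There are at most $e^{Cn}$ pairs. Put $b=1+S/\sqrt n$, so that
$|\theta|b\le C$. Define
\[
 d_D=\|ADA\|_F,\qquad
 \gamma_{D,D'}=\tr(A^2DADD'AD')-\tr(ADADAD'AD').
\]
The function $d_D$ is $C$-Lipschitz. From $\partial_e\tr(ADAD)=2\tr(e[A,DAD])$ we get
\begin{equation}\label{Gamma}
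 |\nabla f(vv^T)|\le C|\kappa|d_D,\qquad
 \Gamma\bigl(f(vv^T),f(v'v'^T)\bigr)=16\kappa^2\gamma_{D,D'} .
\end{equation}
The gradient of $\gamma_{D,D'}$ is a bounded linear combination of cyclic shifts of its two
words and their transposes. Every such shift contains $ADA$ or $AD'A$. Therefore
\begin{equation}\label{gradgamma}
 |\nabla\gamma_{D,D'}|\le C(d_D+d_{D'}).
\end{equation}

\emph{Step 1: Haar means.}
We use asymptotic freeness in the form given by the orthogonal Weingarten formula
\cite{cs}. Consider a fixed word in two families of symmetric matrices of bounded
norm, one of which is conjugated by a Haar matrix. Its expected normalized trace
equals the value for free families with the same moments, up to a uniform $O(1/n)$.

Let $\varphi$ denote the free value, and put $q=\langle v,v'\rangle/n$. The matrices $A,D,D'$ are
traceless, so $\varphi(ADADAD'AD')=0$. In the other word, write $DD'=qI+E$ and
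$A^2=(S/n)I+B$ with $E,B$ traceless. Freeness gives $\varphi(BDAEAD')=0$ and
$\varphi(AEAD'D)=0$. What remains is $q\,\varphi(A^2DA^2D')=q^2(S/n)^2$. The same formula applies
to $d_D^2=\tr(A^2DA^2D)$. Hence
\begin{equation}\label{means}
 \E\gamma_{D,D'}=q^2S^2/n+O(1),\qquad\E d_D^2\le Cb^2 .
\end{equation}

\emph{Step 2: A simpler law.}
Let $\tilde\Pp$ have Haar density proportional to $e^{f(\Delta_z)}$. By
Eqs.(\ref{Gamma}) and (\ref{means}), Lemma~\ref{conc}(b) and Jensen's inequality, this
density has $L^2$ norm at most $e^{Cn}$. Together with Proposition~\ref{reduce} and the
Cauchy--Schwarz inequality, this shows that for all fixed $\delta,t>0$ and large $n$,
\begin{equation}\label{super}
 \tilde\Pp\bigl(\max_{z'}|\rho_{z'}|>\delta n\bigr)\le e^{-tn},\qquad
 \tilde\E\bigl[e^{\rho_z};\,|\rho_z|>\delta n\bigr]\le e^{-tn}.
\end{equation}
For an event $\mathcal E$ determined by the summary,
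$\Pp_z(\mathcal E)=\tilde\E[e^{\rho_z};\mathcal E]/\tilde\E e^{\rho_z}$. So
\[
 \Pp_z(\mathcal E)\le2e^{2\delta n}\tilde\Pp(\mathcal E)+2e^{(\delta-t)n}.
\]
Thus an event that is rare under $\tilde\Pp$ is rare under $\Pp_z$. It suffices to prove
the proposition for $\tilde\Pp$.

\emph{Step 3: Uniform estimates.}
The relative entropy of $\tilde\Pp$ with respect to the Haar measure is at most $Cn$.
Suppose that at most $e^{Cn}$ functions $F_j$ satisfy $\log\E e^{t|F_j|}\le Cn$. Then the
entropy inequality gives $\tilde\E\max_j|F_j|\le Cn/t$. We apply this three times, checking
the hypothesis by Lemma~\ref{conc}:
\begin{itemize}
\item to $d_D-\E d_D$, with $t=n$;
\item to $(\tr AD)^2$, with $t=cn/S$, since $\tr AD$ is centered and
$C\sqrt S$-Lipschitz (and vanishes if $S=0$);
\item to $\gamma_{D,D'}-\E\gamma_{D,D'}$, with $t=cn/b$, using Eq.(\ref{gradgamma}).
\end{itemize}
With Eq.(\ref{means}), the results are
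\begin{equation}\label{unif}
 \tilde\E\max d_D\le Cb,\qquad\tilde\E\max(\tr AD)^2\le CS,\qquad
 \tilde\E\max\bigl|\gamma_{D,D'}-q^2S^2/n\bigr|\le Cb .
\end{equation}
Using the Laplacian of the full group, define
\[
 \eta(Z)=f(Z)+\frac{\cL f(Z)}{4(n+1)},\qquad
 \tau(Z,Z')=\frac{\Gamma(f(Z),f(Z'))}{4(n+1)} .
\]
Eq.(\ref{L3}) with $V=A$ and $M=D$ gives
$\eta(vv^T)=\kappa[\tr A^2D^2-(\tr AD)^2]/(n+1)$. Moreover,
\[
 \frac{4\kappa^2}{n+1}\cdot\frac{S^2}{n}=\frac{sn}2+o(n),\qquad
 \frac{\kappa^2b}{n}=O(n|\theta|),\qquad\frac{|\kappa|S}{n}=O(\sqrt n).
\]
By linearity and Eqs.(\ref{Gamma}) and (\ref{unif}), with maxima over
$\mathcal V\cup\{\Delta_z\}$,
\begin{equation}\label{errors}
 \tilde\E\max|\eta|+\tilde\E\max|\tau-\Sigma|=o(n).
\end{equation}

\emph{Step 4: Interpolation.}
For a smooth function $\Psi$ on $\mathbb R^{\mathcal V}$, integration by parts under
$\tilde\Pp$ gives
\[
 \tilde\E\bigl[(f(Z)-\eta(Z)-\tau(Z,\Delta_z))\Psi(f)\bigr]
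 =\sum_{Z'}\tilde\E\bigl[\tau(Z,Z')\,\partial_{Z'}\Psi(f)\bigr].
\]
Take $g$ independent of $f$, and put $f_u=\mu+\sqrt u(f-\mu)+\sqrt{1-u}(g-\mu)$. This
identity and Gaussian integration by parts yield
\begin{align*}
 \frac d{du}\tilde\E\Phi(f_u)
 &=\frac12\sum_{Z,Z'}\tilde\E\bigl[(\tau-\Sigma)(Z,Z')\,\partial_Z\partial_{Z'}\Phi(f_u)\bigr]\\
 &\quad+\frac1{2\sqrt u}\sum_Z\tilde\E\bigl[\bigl(\eta(Z)+(\tau-\Sigma)(Z,\Delta_z)\bigr)\partial_Z\Phi(f_u)\bigr].
\end{align*}
We have $\sum|\partial_Z\Phi|=1$ and $\sum|\partial_Z\partial_{Z'}\Phi|\le2$. So Eq.(\ref{errors}) gives
$\tilde\E\Phi(f)=\E\Phi(g)+o(n)$.

Lastly, $|\nabla\Phi(f)|\le C|\kappa|\max d_D$. Lemma~\ref{conc}(b), applied under $\tilde\Pp$, and
Eq.(\ref{unif}) give
\[
 \log\tilde\E e^{t(\Phi(f)-\tilde\E\Phi(f))}\le1+Ct^2n\theta^2b^2\le1+Ct^2n\qquad(|t|\le1).
\]
Markov's inequality completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{main}}\label{appD}
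Put $Q(z,z')=\langle\Delta_z,\Delta_{z'}\rangle/n^2$ and $Q_*=Q(z,z)=K-1$. Let $\avg$ denote the
uniform average over $z'$. Define
\[
 F_n(\beta,h)=\frac1n\E\log\avg\exp\Bigl(\frac{\beta}{2\sqrt n}\langle N,\Delta_{z'}\rangle+\frac{hn}2Q(z,z')\Bigr).
\]
At $(\beta,h)=(\sqrt s,s)$, the exponent is $g(\Delta_{z'})$. This is the log-likelihood of $z'$
in the benchmark, up to a term independent of $z'$. Hence
\begin{equation}\label{IG}
 I(z;Y_s)/n=sQ_*/2-F_n(\sqrt s,s).
\end{equation}

The posterior given the summary is $\pi(z')\propto e^{\ell_{z'}}$. By Eq.(\ref{super}) and the
transfer after it, the event $\max_{z'}|\rho_{z'}|>\delta n$ is rare under $\Pp_z$. So we may
replace $\ell_{z'}-c_n$ by $f(\Delta_{z'})$. Apply Proposition~\ref{compare} to the family
$\{\Delta_z\}$ and to the family of all $\Delta_{z'}$. It follows that
\[
 \frac1n\bigl(\ell_z-\log\avg e^{\ell_{z'}}\bigr)\to i_K(s)\quad\text{in probability}.
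\]
The expectation of the left-hand side is $I(z;\mathcal S)/n$. This variable is at most
$\log K$, and it is below $-t$ with probability at most $e^{-tn}$, as is any
log-likelihood ratio divided by $n$. It is therefore uniformly integrable, which
proves the first assertion.

For the Bayes error, let $z'$ be drawn from $\pi$. Then
$\MMSE(\mathcal S)=Q_*-\E Q(z,z')$. We prove the stronger statement that, for every
$\delta>0$,
\begin{equation}\label{overlap}
 \text{the event }|Q(z,z')-q_s|>\delta\text{ is rare,}
\end{equation}
where $q_s=Q_*-4i_K'(s)$ at points of differentiability $s>0$, and $q_0=0$.

The functions $F_n$ are convex and locally uniformly bounded. Hence every
subsequence has a further subsequence along which they converge to a convex
function $F$. It suffices to prove Eq.(\ref{overlap}) along such a subsequence.

Let $s>0$, and let $(p,q/2)$ be any subgradient of $F$ at $(\sqrt s,s)$. By Eq.(\ref{IG}),
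$F(\sqrt u,u)=uQ_*/2-i_K(u)$. Differentiability at $u=s$ forces
\begin{equation}\label{sub1}
 \frac p{2\sqrt s}+\frac q2=\frac{Q_*}2-i_K'(s).
\end{equation}
In the benchmark, a posterior sample has the same joint law with $Y_s$ as the true
labeling does. So $g$ evaluated at that sample is Gaussian, with mean and variance
both equal to $snQ_*/2$. Jensen's inequality gives, for all real $t$,
\[
 F\bigl((1+t)\sqrt s,(1+t)s\bigr)-F(\sqrt s,s)\le\frac{sQ_*}2\Bigl(t+\frac{t^2}2\Bigr).
\]
Letting $t\to0$ from both sides, we get $\sqrt s\,p+sq/2=sQ_*/2$. Together with
Eq.(\ref{sub1}), this determines the subgradient and gives $q=q_s$. Thus
$\partial_hF(\sqrt s,s)=q_s/2$. For $s=0$ the same conclusion holds, because $Q>\delta$ is rare
for a uniform $z'$, by Hoeffding's inequality for sampling without replacement.

Now apply Proposition~\ref{compare} with the weights $hnQ(z,z')/2$ and with zero
weights. For fixed $h$ and $\delta'>0$, outside a rare event,
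\[
 \frac1n\log\sum_{z'}\pi(z')e^{hnQ(z,z')/2}\le F(\sqrt s,s+h)-F(\sqrt s,s)+\delta' .
\]
The right-hand side is $hq_s/2+o(|h|)+\delta'$ as $h\to0$. Take $h$ small, of either sign,
and $\delta'=|h|\delta/8$. Markov's inequality under $\pi$ gives Eq.(\ref{overlap}).

The same argument applies to the posterior of the benchmark, so its Bayes error has
the same limit. The assertions for $K=2$ follow from Eq.(\ref{two}).\qed

\section{Proof of Theorem~\ref{sdp}}\label{appE}
Put $P_z=\Delta_z/n$, which is a projector of rank $K-1$, and let
\[
 H_0=\Pi Y_s\Pi/\sqrt n=\sqrt s\,P_z+\Pi N\Pi/\sqrt n .
\]
For $Z=\Pi vv^T\Pi$ we have $g(Z)=\frac12\sqrt s\,v^TH_0v$ and
$f(Z)=\frac12\sqrt{s_n}\,v^THv$, where $s_n=8\kappa^2S^2/n^3\to s$.

Let $v$ range over a grid of fixed mesh in $[-1,1]^n$. Apply
Proposition~\ref{compare} to the matrices $\pm\beta Z$, with weights multiplied by
$\beta$. The quantity $\Phi/\beta$ differs from the corresponding maximum by at most
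$Cn/\beta$, where $C$ depends only on the mesh. Since $\beta$ is arbitrary, for any
deterministic symmetric $M$ of bounded norm,
\begin{equation}\label{max}
 \max_vv^T(\pm H-M)v=\E\max_vv^T(\pm H_0-M)v+o_{\Pp}(n).
\end{equation}
The grid $\{0,\pm1\}^n$ and polarization show that, with probability tending to one,
\[
 \|H\|_{\infty\to1}:=\max_{v,v'\in\{\pm1\}^n}v^THv'\le Cn .
\]
Rounding to a grid of mesh $\delta$ therefore costs at most $C\delta n$. So Eq.(\ref{max})
also holds for the whole cube $[-1,1]^n$.

\emph{Upper bound.}
Put $B=H-2I-\sqrt sP_z$. Since $\|N\|/\sqrt n\to2$, Eq.(\ref{max}) gives
$\max_vv^TBv=o_{\Pp}(n)$ on the cube. For a feasible $Z$, let $y\sim N(0,Z)$, and let $y'$ be
$y$ with its coordinates clipped to $[-t,t]$. With expectations over $y$ only,
\[
 \langle B,Z\rangle=\E\,y'^TBy'+\E\,(y-y')^TB(y+y').
\]
The first term is at most $t^2o_{\Pp}(n)$. Grothendieck's inequality states that
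$\sum_{x,x'}B_{xx'}\langle a_x,b_{x'}\rangle\le C\|B\|_{\infty\to1}$ for vectors in the unit ball of a
Hilbert space. Applied in $L^2$, it bounds the second term by $Cne^{-t^2/4}$. Since $t$
is arbitrary, uniformly over feasible $Z$,
\begin{equation}\label{upper}
 \langle H-2I,Z\rangle\le\sqrt s\,\langle P_z,Z\rangle+o_{\Pp}(n).
\end{equation}

\emph{Lower bound.}
For $s>1$, the largest eigenvalue of $H_0$ tends to $\sqrt s+1/\sqrt s>2$ \cite{bgn}. Let
$y$ be its eigenvector, with $\|y\|^2=n$ and a random sign. The coordinates of $P_zy$ are
at most $\sqrt K$ in magnitude. By rotation invariance, $(\Pi-P_z)y$ has a uniform
direction in a subspace of codimension $K$. It is thus a multiple, of size at most
$1+o_{\Pp}(1)$, of a standard Gaussian vector with its cluster means removed.
Consequently, for any $\delta>0$, clipping $y$ at a large constant $t$ changes it by at most
$\delta\sqrt n$ in norm, with probability tending to one. For small $\delta$, the clipped vector
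divided by $t$ is a point $v$ of the cube with $v^T(H_0-2I)v\ge c'n$, where $c'>0$.

The matrices $vv^T$ are feasible. By Eq.(\ref{max}), the optimal value in
Algorithm~\ref{algo} is at least $c'n-o_{\Pp}(n)$. Eq.(\ref{upper}) then gives
$\langle\Delta_z,\hat Z\rangle\ge c'n^2/\sqrt s-o_{\Pp}(n^2)$.\qed

\section{Proof of Theorem~\ref{oracle}}\label{appF}
Here $k=o(n)$ and $\theta^2k=o(\sqrt n)$. We condition on a sequence of spectra with
$\|\Lambda\|\to2$, $\lambda_k\to2$ and $\bar\lambda\to0$; these limits hold in probability. By
Example~\ref{ex}, $S\le(4+o(1))k$ uniformly over sets $F$ of size $k$. Hence
$\theta^2S^2/(2n)\le a^2+o(1)$, with asymptotic equality for the leading eigenvectors.
Theorem~\ref{main} shows that they attain the stated error.

For a fixed set $F$, let $\pi_F$ be the posterior given its summary, and let $\Pp_F$ be the
joint law of $z$ and a sample $z'$ from $\pi_F$. For each $\delta>0$, there is $c>0$ such that
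\[
 \max_F\Pp_F\bigl(Q(z,z')>m(a^2)^2+\delta\bigr)\le e^{-cn}\quad\text{for large }n.
\]
Otherwise, we could choose sets along a subsequence for which this probability is
$e^{-o(n)}$ and $\theta^2S^2/(2n)$ tends to some $s\in[0,a^2]$. That would contradict
Eq.(\ref{overlap}), since $q_s=m(s)^2\le m(a^2)^2$.

Now consider an arbitrary rule. Let $p_F(z)\in[0,1]$ be the conditional probability that
it selects $F$, given $z$ and the summary belonging to $F$. Put
$\bar p_F=\sum_z\pi_F(z)p_F(z)$. When $F$ is selected, the actual posterior is
$\pi_Fp_F/\bar p_F\le\pi_F/\bar p_F$. For each $F$, the probability that it is selected while
$\bar p_F<e^{-cn/2}$ is at most $e^{-cn/2}$. Therefore, for $z'$ drawn from the actual
posterior,
\[
 \Pp\bigl(Q(z,z')>m(a^2)^2+\delta\bigr)
 \le\binom nk\bigl(e^{-cn/2}+e^{cn/2}e^{-cn}\bigr)\to0,
\]
because $\binom nk=e^{o(n)}$. Since $\MMSE(\mathcal S)=1-\E Q(z,z')$ and $\delta$ is arbitrary,
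the lower bound follows.\qed

\end{document}
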